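# Two-Step Iterative Shrinkage/Thresholding with Observation Operators of Any Norm: A Sharp Momentum Threshold and an Exact Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**— The two-step iterative shrinkage/thresholding (TwIST) algorithm of Bioucas-Dias and Figueiredo minimizes a least-squares term plus a convex regularizer. Its convergence theorem requires an injective operator $K$ with $\|K\|<1$ and a parameter $\alpha\le1$, which excludes positive momentum. We prove that the unmodified algorithm converges whenever
$$0<\alpha\le\frac{\sqrt{13}-1}{2},\qquad 0<\beta<\frac{2\alpha}{\max\{1,\|K\|^2\}},$$
for every bounded operator between Hilbert spaces and every proper, lower semi-continuous, convex regularizer, provided a minimizer exists. Convergence is weak in general, and linear if $K$ is bounded below. Neither upper bound in this statement can be raised. For every $0<\alpha<2$, we give a necessary and sufficient condition for convergence in norm on all problems whose $K^*K$ has its spectrum in a given compact positive interval containing 1. If 1 is interior to that interval, then as $\alpha\to2$ the admissible $\beta$ is only of order $(2-\alpha)^2$; if 1 is an endpoint, order $2-\alpha$ is allowed. For $\|K\|<1$, TwIST is a heavy-ball method, for which the threshold and the criterion are known in the strongly convex case. The main new case is $\|K\|>1$.

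**Key Words:** Inverse problems, convex regularization, forward-backward splitting, momentum, Zames–Falb multipliers.

## I. INTRODUCTION

### A. Problem Formulation

Regularized solutions of linear inverse problems are commonly defined as minimizers of
$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x).\tag{1}$$
Here $K$ is a bounded linear operator between real Hilbert spaces, $\lambda>0$, and $\Phi$ is proper, convex, and lower semi-continuous (lsc). Let
$$\Psi_\lambda(u)=\arg\min_x\{\tfrac12\|x-u\|^2+\lambda\Phi(x)\},\qquad \Gamma(x)=\Psi_\lambda\big(x+K^*(y-Kx)\big).$$
The TwIST algorithm [1] takes $x_1=\Gamma(x_0)$ and then iterates
$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t),\qquad t\ge1.\tag{2}$$
Its momentum coefficient is $\alpha-1$. The case $\alpha=1$ is relaxed iterative shrinkage/thresholding (IST).

Theorem 4 of [1] treats injective $K$ in finite dimensions. It expresses the error through a product of time-varying matrices, and shows that each factor has spectral radius below one if $0<\alpha<2$ and $0<\beta<2\alpha/\max\{1,\|K\|^2\}$. As its authors point out, this does not control the product. They prove convergence only for $\|K\|<1$ and $\alpha\le1$. We ask how much of the larger range gives convergence for all convex regularizers.

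### B. Previous Results

Operator-splitting theory [2], [3] gives convergence of relaxed IST for $\beta<2-\|K\|^2/2$. Because the data term is quadratic, this improves to $\beta<2$ when $\|K\|\le1$ [4]. Inertial Krasnoselskii–Mann theory (see [5]) allows momentum, but it needs an absolute bound on $\|K\|$, and $\beta$ of order $(2-\alpha)^2$ as $\alpha\to2$.

Much more follows from the literature when $\|K\|<1$. Then $x-\Gamma(x)$ is the gradient of the forward-backward envelope [6], a smooth convex function, in the inner product defined by $I-K^*K$. Thus (2) is Polyak's heavy-ball method. That method can cycle on smooth strongly convex functions [7], [8]. Pasechnyuk-Vilensky and Takáč gave an exact criterion for its dimension-uniform linear convergence [9]. They also showed that every tuning that is stable on quadratics converges, at every condition number, exactly when the momentum is at most $(\sqrt{13}-3)/2$ [10]. If the spectrum of $K^*K$ lies on both sides of 1, then $I-K^*K$ is indefinite and this reduction is unavailable.

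Our tools come from this literature and from control theory. They are Zames–Falb multipliers [11], [12], a continuation argument [13], the construction of counterexamples by separation [14], [9], and the inertial form of Opial's argument [15].

### C. Contributions

1. We remove injectivity, finite dimension, and the bound $\|K\|<1$ from the convergence theorem of [1]. We also replace $\alpha\le1$ by the best possible bound $\alpha\le(\sqrt{13}-1)/2$ (Theorem 2). The constant is that of [10]; what is new is that it holds for operators of any norm. Already for $\alpha=1$ and $1<\|K\|^2<2$, our range $\beta<2/\|K\|^2$ is larger than those of [2]–[4].
2. For operators bounded below, we extend the exact criterion of [9] to spectra on both sides of 1 (Theorem 1).
3. For $1\le\alpha<2$ and any given bound on $\|K\|$, we locate the admissible values of $\beta$ up to an absolute factor (Theorem 3). The proof exhibits a form of non-convergence, caused by the interaction of one eigenvalue below 1 with one above 1, that has no counterpart for the heavy-ball method.

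### D. Summary of the Paper

Section II defines the problem classes and the multipliers. Section III states and discusses the theorems, and Section IV concludes. All proofs are in the appendices.

## II. PROBLEM CLASSES AND MULTIPLIERS

### A. Problem Classes

Throughout, $0<\alpha<2$, $\beta>0$, $\gamma=2-\alpha$, and $A=K^*K$. Fix numbers
$$0\le\xi_1\le1\le\xi_m.$$
Let $\mathcal P[\xi_1,\xi_m]$ be the class of problems (1), in all real Hilbert spaces, that have a minimizer and satisfy $\xi_1I\preceq A\preceq\xi_mI$. Every bounded operator satisfies such bounds; our $\xi_m$ is the quantity $\bar\xi_m$ of [1].

Replacing $(K,y,\lambda)$ by $(\sqrt\tau K,\sqrt\tau y,\tau\lambda)$ gives the forward-backward map with step size $\tau$. Allowing any $\xi_m$ therefore covers every step size.

The *linear stability range* is
$$\beta\,\xi_m<2\alpha.\tag{3}$$
Unless stated otherwise, the initial pair $(x_0,x_1)$ is arbitrary. For a minimizer $\hat x$, write $e_t=x_t-\hat x$ and $w_t=(e_{t+1},e_t)$.

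For $\xi_1>0$, call $(\alpha,\beta)$ *safe* for $[\xi_1,\xi_m]$ if (2) converges in norm to the minimizer for every problem in the class and every initial pair.

### B. Multipliers

Put $z=e^{i\omega}$, $c=\cos\omega$, $s=\sin\omega$, and $v=1-c$. Define
$$N_\xi(\omega)=z-(\alpha-\beta\xi)+(\alpha-1)\bar z=\beta\xi-\alpha v+i\gamma s,$$
$$G_\xi(\omega)=N_\xi\overline{N_1}=(\beta\xi-\alpha v)(\beta-\alpha v)+\gamma^2s^2+i\gamma\beta(1-\xi)s.\tag{4}$$
A *multiplier* is a finite sum
$$M(\omega)=h_0+\sum_{n\in\mathbb Z\setminus\{0\}}h_n(1-z^n),\qquad h_n\ge0.$$
It is *admissible* for $[\xi_1,\xi_m]$ if, for some $\delta>0$,
$$\Lambda_\xi(\omega):=\operatorname{Re}\,[M(\omega)G_\xi(\omega)]\ge\delta(\xi+v)\qquad\text{for all }\omega\text{ and }\xi\in\{\xi_1,\xi_m\}.\tag{5}$$
Both sides are affine in $\xi$, so (5) then holds on all of $[\xi_1,\xi_m]$. If $\xi_1>0$, it says simply that $\Lambda_{\xi_1}$ and $\Lambda_{\xi_m}$ are strictly positive.

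## III. CONVERGENCE OF TwIST

### A. An Exact Criterion

**Theorem 1:**

(i) Suppose that (3) holds and that an admissible multiplier exists. Then, for every problem in $\mathcal P[\xi_1,\xi_m]$, the iterates converge weakly to a minimizer. If $\xi_1>0$, there are $C$ and $r<1$, depending only on $\alpha,\beta,\xi_1,\xi_m$, such that
$$\|w_t\|\le Cr^t\|w_0\|.\tag{6}$$

(ii) Let $\xi_1>0$. If (3) fails, or if no admissible multiplier exists, then $(\alpha,\beta)$ is not safe. When (3) holds, the counterexample can be chosen with a Lipschitz regularizer and with $x_1=\Gamma(x_0)$.

One multiplier must serve both ends of the spectrum. The next two theorems describe when this is possible.

### B. The Sharp Momentum Threshold

**Theorem 2:** Let $\alpha^*=(\sqrt{13}-1)/2=1.3027\ldots$

(i) If $\alpha\le\alpha^*$ and (3) holds, there is an admissible multiplier for $[0,\xi_m]$. Hence the conclusions of Theorem 1(i) hold for every $\xi_1\in[0,1]$.

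(ii) For every $\alpha\in(\alpha^*,2)$, there are $\beta<2\alpha$ and a problem in $\mathbb R^2$, with $K=\sqrt\xi\,I$ and $0<\xi<1$, on which (2) has a cycle of period three.

(iii) Let $\alpha\le1$ and $\xi_1>0$, and assume (3). Let $\rho$ be the largest root modulus of
$$\zeta^2-(\alpha-\beta\xi)\zeta+\alpha-1\tag{7}$$
over $\xi\in\{\xi_1,\xi_m\}$. A bound (6) holds on $\mathcal P[\xi_1,\xi_m]$ for every $r>\rho$, and for no $r<\rho$.

Part (i) contains [1, Theorem 4(iv)]. Part (ii) is the known heavy-ball cycle [8], [10], included to establish sharpness.

Part (iii) turns the spectral-radius bound of [1, Theorem 4(iii)] into the exact worst-case convergence factor. With $\kappa=\xi_1/\xi_m$, $\alpha=1$, and $\beta=2/(\xi_1+\xi_m)$, that factor is $(1-\kappa)/(1+\kappa)$, however large $\xi_m$ is.

The parameters recommended in [1, Theorem 4(ii)] satisfy (3) and have $\alpha=1+\big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\big)^2$. By part (i), they are safe whenever $1/\kappa\le11.8$. Some restriction is necessary: for $\xi_m=1$ they are Polyak's parameters, which fail for $1/\kappa\ge9+4\sqrt5$ [16], [9].

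### C. Strong Momentum

**Theorem 3:** Let $1\le\alpha<2$ and define
$$B=\min\Big\{\frac{\gamma}{\xi_m},\ \frac{\gamma^2}{\min\{1,\xi_m-1\}}\Big\},$$
where the second entry is $+\infty$ if $\xi_m=1$.

(i) If $\beta\le B/3$, the hypotheses of Theorem 1(i) hold for $[0,\xi_m]$. If $\beta\le\gamma/(3\xi_m)$, they hold for $[1,\xi_m]$.

(ii) If $\beta\ge112B$, then $(\alpha,\beta)$ is not safe for $[1/8,\xi_m]$.

(iii) For any $0<\xi_1<1<\xi_m$ there is a constant $C(\xi_1,\xi_m)$ such that $(\alpha,\beta)$ is not safe for $[\xi_1,\xi_m]$ if $\beta\ge C(\xi_1,\xi_m)\gamma^2$.

The counterexamples have dimension at most four. When (3) holds, there are also counterexamples with $x_1=\Gamma(x_0)$ in dimension at most five.

To see the effect of crossing 1, fix $0<\xi_1<1<\xi_m$, take $\beta=\gamma/(3\xi_m)$, and let $\alpha$ be close to 2. These parameters are safe for $[\xi_1,1]$ and for $[1,\xi_m]$, but not for $[\xi_1,\xi_m]$. In particular, TwIST cannot be analyzed one eigenvalue at a time.

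## IV. CONCLUDING REMARKS

For $\alpha\le\alpha^*$, linear stability is all that TwIST needs, whatever the norm of the operator. For $\alpha$ near 2, scaling the problem so that $\|K\|\le1$ raises the admissible $\beta$ from order $\gamma^2$ to order $\gamma$.

The results have limits. Above $\alpha^*$, the exact region is described by Theorem 1 rather than in closed form, and the constants in Theorem 3 are not optimized. The converse in Theorem 1 requires $\xi_1>0$, and its counterexample may be infinite-dimensional. We make no claim of an accelerated rate.

## APPENDIX A: CONVEX ANALYSIS AND THE ERROR RECURSION

We use the following standard facts [2].

- The map $\Psi_\lambda$ is nonexpansive, and $p=\Psi_\lambda(u)$ if and only if $u-p\in\lambda\partial\Phi(p)$.
- The graph of $\partial\Phi$ is closed under sequences that converge weakly in the argument and strongly in the subgradient.
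- (Opial) If $\|x_t-x\|$ converges for every $x$ in a nonempty set that contains all weak sequential cluster points of $(x_t)$, then $(x_t)$ converges weakly to a point of that set.

Also, a real polynomial $\zeta^2-a\zeta+n$ has both roots in the open unit disc if and only if $|n|<1$ and $|a|<1+n$. Under (3), this holds for (7) with any $\xi\in(0,\xi_m]$.

A point $\hat x$ minimizes $f$ if and only if $\hat g=K^*(y-K\hat x)\in\lambda\partial\Phi(\hat x)$. For such a point put
$$D(d)=\lambda\Phi(\hat x+d)-\lambda\Phi(\hat x)-\langle\hat g,d\rangle.$$
Then $D$ belongs to the class $\mathcal D$ of proper lsc convex functions with $D\ge D(0)=0$. Let $\psi$ be the proximal map of $D$; it is nonexpansive and $\psi(0)=0$. Iteration (2) becomes
$$e_{t+1}=(1-\alpha)e_{t-1}+(\alpha-\beta)e_t+\beta d_t,\qquad d_t=\psi\big((I-A)e_t\big).\tag{8}$$
Set $\sigma_t=(I-A)e_t-d_t\in\partial D(d_t)$. For an operator $T$, write
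$$(\mathcal N_Te)_t=e_{t+1}-(\alpha I-\beta T)e_t+(\alpha-1)e_{t-1}.$$
For $t\ge1$ we then have
$$(\mathcal N_Ie)_t=\beta d_t,\qquad(\mathcal N_Ae)_t=-\beta\sigma_t,\qquad\langle\sigma_t,d_t\rangle\ge D(d_t)\ge0.\tag{9}$$

## APPENDIX B: PROOF OF THEOREM 1

### B.1. An A Priori Estimate

**Lemma 1:** Let $M$ be admissible, $D\in\mathcal D$, and $\xi_1I\preceq A\preceq\xi_mI$. Every square-summable solution of (8) satisfies
$$\sum_{t\ge0}\big(\|e_{t+1}-e_t\|^2+\langle Ae_t,e_t\rangle\big)\le C_0\|w_0\|^2,\tag{10}$$
where $C_0$ depends only on $\alpha,\beta,\xi_m,M,\delta$.

*Proof:* Set $d_t=\sigma_t=0$ for $t\le0$, so that $\sigma_t\in\partial D(d_t)$ for all $t\in\mathbb Z$. By (9), $\sum_tD(d_t)<\infty$. Summing the inequalities $\langle\sigma_t,d_t-d_{t-n}\rangle\ge D(d_t)-D(d_{t-n})$ gives
$$S(\sigma,d):=\sum_{t\in\mathbb Z}\Big\langle\sigma_t,\ h_0d_t+\sum_{n\ne0}h_n(d_t-d_{t-n})\Big\rangle\ge0.$$

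Now set $e_t=0$ for $t<0$, and define $\tilde d=\mathcal N_Ie/\beta$ and $\tilde\sigma=-\mathcal N_Ae/\beta$ on $\mathbb Z$. These sequences differ from $d$ and $\sigma$ only at $t=-1,0$. Thus $S(\tilde\sigma,\tilde d)-S(\sigma,d)$ involves only $e_0,\dots,e_{n_0+1}$, where $n_0$ is the largest $|n|$ occurring in $M$. By (8), each of these vectors has norm at most a constant times $\|w_0\|$. Hence $-\beta^2S(\tilde\sigma,\tilde d)\le C\|w_0\|^2$.

Let $\hat e(\omega)=\sum_te_tz^{-t}$, in the complexified space. Let $\Lambda_A$ be obtained by substituting $A$ for $\xi$ in the affine function $\Lambda_\xi$. By (5), $\Lambda_A\succeq\delta(A+vI)$. Parseval's identity gives
$$-\beta^2S(\tilde\sigma,\tilde d)=\frac1{2\pi}\int_{-\pi}^{\pi}\langle\Lambda_A\hat e,\hat e\rangle\,d\omega\ge\delta\sum_{t\in\mathbb Z}\big(\langle Ae_t,e_t\rangle+\tfrac12\|e_{t+1}-e_t\|^2\big).$$
This proves (10). ∎

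### B.2. Proof of Theorem 1(i)

*Case $\xi_1>0$.* For $\theta\in[0,1]$, replace $\psi$ by $\theta\psi$ in (8). This is again the proximal map of a member of $\mathcal D$. For $\theta>0$ that function is $\theta D(\cdot/\theta)+\frac{1-\theta}{2\theta}\|\cdot\|^2$, and for $\theta=0$ it is the indicator of $\{0\}$.

Call $\theta$ *good* if all solutions are square-summable. The value $0$ is good, because (7) is stable for $\xi=1$.

For good $\theta$, Lemma 1 applied from time $j$ gives $\sum_{t\ge j}\|w_t\|^2\le C_1\|w_j\|^2$, with $C_1=2C_0/\xi_1$. Consequently,
$$T\|w_T\|^2\le C_1\sum_{j<T}\|w_j\|^2\le C_1^2\|w_0\|^2.$$
Fix an integer $T\ge16C_1^2$. Then $\|w_T\|\le\|w_0\|/4$.

The map $w_t\mapsto w_{t+1}$ fixes $0$. For some $L\ge1$ depending only on $\alpha,\beta,\xi_m$, it is $L$-Lipschitz, and it changes by at most $L|\theta-\theta'|\,\|w_t\|$ when $\theta$ is replaced by $\theta'$. So the two $T$-step maps differ by at most $TL^T|\theta-\theta'|\,\|w_0\|$.

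If $|\theta-\theta'|\le1/(4TL^T)$, the $T$-step map for $\theta'$ therefore at least halves the norm, and $\theta'$ is good. Finitely many such steps reach $\theta=1$. The bound $\|w_T\|\le\|w_0\|/4$ then yields (6).

*Case $\xi_1=0$.* Replace $A$ in (8) by $(1-\varepsilon)A+\varepsilon I$. By the first case, the solutions are square-summable. They thus satisfy (10), with $C_0$ independent of $\varepsilon$. Letting $\varepsilon\to0$ in each partial sum proves (10) for $A$ itself.

Put $m=\alpha-1$ and $\Delta_t=e_{t+1}-e_t-m(e_t-e_{t-1})$. By (9), $\langle\Delta_t+\beta Ae_t,\Delta_t+\beta e_t\rangle\le0$. Hence
$$\beta\langle\Delta_t,e_t\rangle\le-\|\Delta_t\|^2-\beta\langle\Delta_t,Ae_t\rangle\le\tfrac14\beta^2\|Ae_t\|^2.$$
With $E_t=\|e_t\|^2-m\|e_{t-1}\|^2$, we have the identity
$$E_{t+1}-E_t=2\langle\Delta_t,e_t\rangle+\|e_{t+1}-e_t\|^2+m\|e_t-e_{t-1}\|^2.$$
By (10), these increments are bounded above by a summable sequence, so $E_t$ is bounded above. Since $|m|<1$, it follows that $e_t$ is bounded. Then $E_t$ is bounded below, so it converges, and so does $\|e_t\|^2$. This holds for every minimizer $\hat x$.

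By (10), $Ke_t\to0$ and $d_t-e_t=\Delta_t/\beta\to0$, and hence $\sigma_t\to0$. Let $\bar x$ be a weak cluster point of $(x_t)$. Then $K\bar x=K\hat x$. Passing to the limit in $\hat g+\sigma_t\in\lambda\partial\Phi(\hat x+d_t)$ gives $\hat g\in\lambda\partial\Phi(\bar x)$. Thus $\bar x$ is a minimizer, and Opial's lemma applies. ∎

### B.3. Construction of Non-Convergent Trajectories

**Lemma 2:** Let $\xi_1>0$. Let $\nu$ be a nonzero finite positive measure on $[0,\pi]\times[\xi_1,\xi_m]$ such that
$$\int\operatorname{Re}G_\xi\,d\nu\le0,\qquad\int\operatorname{Re}[(1-z^n)G_\xi]\,d\nu\le0\quad(n\in\mathbb Z).\tag{11}$$
Then some problem in $\mathcal P[\xi_1,\xi_m]$ has a trajectory at constant positive distance from its minimizer. If $\nu$ consists of $J$ atoms, the dimension is $2J$.

*Proof:* Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $K$ be multiplication by $\sqrt\xi$, and let $y=0$. For $t\in\mathbb Z$ put
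$$x_t=z^t,\qquad p_t=N_1z^t/\beta,\qquad g_t=-N_\xi z^t/\beta.$$
Condition (11) says that
$$\langle g_j,p_j\rangle\ge0,\qquad\langle g_j,p_j-p_t\rangle\ge0\qquad(j,t\in\mathbb Z).\tag{12}$$
Define $\lambda\Phi(x)=\max\{0,\sup_j\langle g_j,x\rangle\}$. The number $\langle g_j,p_j\rangle$ does not depend on $j$, so by (12) the maximum at $x=p_t$ is attained by $j=t$. Hence $g_t\in\lambda\partial\Phi(p_t)$.

Since $p_t+g_t=(I-A)x_t$, we get $\Gamma(x_t)=p_t$. The definition of $N_1$ now gives (2). The minimizer is $0$, and $\|x_t\|$ is a positive constant. ∎

The next lemma adapts the additional-coordinate device of [9].

**Lemma 3:** If (3) holds, the example of Lemma 2 can be modified so that $x_1=\Gamma(x_0)$ and the iterates stay away from the minimizer. The modified problem has a Lipschitz regularizer and one more dimension.

*Proof:* Since $G_1=|N_1|^2>0$, (11) shows that $[\xi_1,\xi_m]$ contains some $\xi\ne1$. Append a real coordinate on which $K=\sqrt\xi$, and keep $y=0$.

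For $\theta\in(0,1)$, put $\xi'=1-\theta(1-\xi)$ and
$$u_0=1,\qquad u_1=1-\xi',\qquad u_{t+1}=(\alpha-\beta\xi')u_t-(\alpha-1)u_{t-1}.$$
By (3), $u_t\to0$. Each $u_t$ with $t\ge1$ is a nonconstant polynomial in $\theta$, so we can choose $\theta$ with $u_t\ne1$ for all $t\ge1$. Put $\pi_t=(1-\xi')u_t$ and $\chi=1/\theta-1$.

Keep $p_t,g_t$ for $t\ge1$. Redefine $p_0=x_1$ and $g_0=(I-A)x_0-x_1$. Add an index $\infty$ with $p_\infty=g_\infty=0$ and $\pi_\infty=0$. For $Y>0$ and $t\in\{0,1,\dots,\infty\}$, set
$$p'_t=(p_t,Y\pi_t),\qquad g'_t=(g_t,\chi Y\pi_t),\qquad\phi_t=\tfrac12\chi Y^2\pi_t^2.$$
Then
$$\phi_t-\phi_j-\langle g'_j,p'_t-p'_j\rangle=\tfrac12\chi Y^2(\pi_t-\pi_j)^2+\langle g_j,p_j-p_t\rangle.$$
If neither index is $0$, this is nonnegative by (12). If exactly one is $0$, the last term is uniformly bounded and $|\pi_t-\pi_j|$ is bounded away from zero. So the expression is nonnegative for all $j,t$ once $Y$ is large.

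Thus $\lambda\Phi'=\sup_j\{\phi_j+\langle g'_j,\cdot-p'_j\rangle\}$ is Lipschitz and convex, has subgradient $g'_t$ at $p'_t$, and is minimized at $0$. The points $x'_t=(x_t,Yu_t)$ satisfy $\Gamma(x'_t)=p'_t$ for $t\ge0$. Hence $x'_1=\Gamma(x'_0)$, and (2) holds. ∎

### B.4. Proof of Theorem 1(ii)

If (3) fails, (7) with $\xi=\xi_m$ has a real root $\zeta\le-1$. For $\Phi=0$, $y=0$, and $K=\sqrt{\xi_m}$, the sequence $x_t=\zeta^t$ solves (2) and does not converge.

Suppose that (3) holds and no multiplier is admissible. The functions $\Lambda_\xi(\omega)$ are even in $\omega$. As $M$ varies, they form a convex cone in $C([0,\pi]\times\{\xi_1,\xi_m\})$ that misses the open cone of strictly positive functions.

The Hahn–Banach and Riesz theorems give a nonzero positive measure $\nu$ with $\int\Lambda_\xi\,d\nu\le0$ for every $M$. Taking $M=1$ and $M=1-z^n$ gives (11). Apply Lemmas 2 and 3. ∎

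## APPENDIX C: PROOF OF THEOREM 2

### C.1. Reduction to Two Polynomial Inequalities

Put
$$k=\gamma/\alpha,\qquad\eta=\beta/\alpha,\qquad b=1-\eta,\qquad a=1-\eta\xi.$$
Under (3), $b\in(-1,1)$, and $a\in(-1,1]$ for $\xi\in[0,\xi_m]$. Write a multiplier as $M=U+isV$, where $U\ge0$ and $V$ are real polynomials in $c$. Then
$$\Lambda_\xi/\alpha^2=U\,[(c-a)(c-b)+k^2s^2]-(a-b)\,ks^2V.\tag{13}$$

The condition $\alpha\le\alpha^*$ is equivalent to $k\ge k_*$, where
$$k_*=\tfrac13(\sqrt{13}-2)=0.53518\ldots,\qquad1-k_*^2=\tfrac43k_*,\qquad k_*^2>\tfrac27.$$
For numbers $0<q\le k_*^2$ and $0<\mu\le k_*$, define
$$\begin{aligned}P&=U[b-c+q(1+c)]-\mu(1-b)(1+c)V,\\ Q&=U[c-b+q(1-c)]+\mu(1+b)(1-c)V.\end{aligned}\tag{14}$$

**Lemma 4:** Assume (3) and $k\ge k_*$. Suppose that, for some $M,q,\mu$, we have $P>0$ for $c\in(-1,1]$ and $Q>0$ for $c\in[-1,1)$. Then there is an admissible multiplier for $[0,\xi_m]$.

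*Proof:* The bracket in $P$ is positive at $c=-1$, and the bracket in $Q$ is positive at $c=1$. Adding a small positive constant to $M$ therefore makes $P,Q\ge\delta'>0$ on $[-1,1]$.

The function $U+is(\mu/k)V$ is a convex combination of $M$ and $\overline M$, so it is a multiplier. For it, (13) gives
$$\Lambda_\xi/\alpha^2=\tfrac{1+a}2(1-c)P+\tfrac{1-a}2(1+c)Q+(k^2-q)s^2U\ge\delta'(1-ac).$$
The right side equals $\delta'v$ for $\xi=0$ and is strictly positive for $\xi=\xi_m$. This proves (5). ∎

It remains to verify the hypothesis of Lemma 4 for each $b\in(-1,1)$.

### C.2. Proof of Theorem 2(i) for $-1<b\le3/5$

We use multipliers with $U=(1-c)R$, and write $Q=(1-c)\tilde Q$. Both $P$ and $\tilde Q$ are affine in $b$, with $P\ge0$ at $b=1$ and $\tilde Q\ge0$ at $b=-1$. To cover an interval $[b_-,b_+]\subset(-1,1)$, it thus suffices to check $P$ at $b_-$ and $\tilde Q$ at $b_+$.

For $-1<b\le-5/7$, take $q=k_*^2$, $\mu=k_*$, and $M=5(1-z)+(1-\bar z^2)$. Then $R=7+2c$ and $V=2c-5$. At $b=-1$,
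$$P=\tfrac23k_*(1+c)(1+2c)^2.$$
This is nonnegative, and positive at $c=1$. At $b=1$, $P$ is positive for $c<1$. Hence $P>0$ for all intermediate $b$. At $b=-5/7$, using $q>2/7$,
$$7\tilde Q\ge(7+2c)(7+5c)+2k_*(2c-5)\ge10-14k_*>0.$$

For $-5/7\le b\le3/5$, take $q=2/7$, $\mu=1/2$, and the following multipliers.

| Row | $[b_-,b_+]$ | $M$ | $R$ | $V$ |
|---|---|---|---|---|
| 1 | $[-5/7,-4/7]$ | $2(1-z)+\frac12(1-z^2)$ | $3+c$ | $-2-c$ |
| 2 | $[-4/7,-1/4]$ | $2(1-z)+\frac32(1-z^2)$ | $5+3c$ | $-2-3c$ |
| 3 | $[-1/4,1/4]$ | $\frac12(1-z^2)$ | $1+c$ | $-c$ |
| 4 | $[1/4,3/5]$ | $2(1-\bar z)+\frac32(1-z^2)$ | $5+3c$ | $2-3c$ |

Substitution in (14) gives these identities.

| Row | At $b=b_-$ | At $b=b_+$ |
|---|---|---|
| 1 | $7P=5c^2(1+c)+[14c^2+9c+3]$ | $14\tilde Q=(1+c)(10c+29)+1$ |
| 2 | $14P=30c^2(1+c)+[35c^2+13c+2]$ | $56\tilde Q=[120c^2+227c+108]$ |
| 3 | $56P=(1+c)[40c^2-7c+2]$ | $56\tilde Q=[40c^2+7c+2]$ |
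| 4 | $168P=40(1+c)(3c-2)^2+[279c^2-397c+164]$ | $35\tilde Q=[75c^2+8c+1]$ |

Every quadratic in square brackets has negative discriminant, so Lemma 4 applies.

### C.3. Proof of Theorem 2(i) for $3/5<b<1$

Here $0<\eta<2/5$. Take $q=k_*^2$, $\mu=k_*$, and
$$M=\tfrac{45}2\eta+(29-6\eta)(1-\bar z)+(7+6\eta)(1-z^2)+(1+\eta)(1-z^3).$$
With $u=1+2c=3-2v\in[-1,3]$, we have $U=\frac{45}2\eta+vR$, where
$$R=36+7u+u^2+\eta(6u+u^2),\qquad V=36-5u-u^2-\eta(4u+u^2).$$
Let $\ell=1/k_*$, so that $13/7<\ell<1.87$.

*Positivity of $Q$.* Using $1-q=\frac43k_*$ and expanding,
$$Q/k_*=U(\ell\eta-\tfrac43v)+(2-\eta)vV=\tfrac{45}2\ell\eta^2+v(F_0+\eta F_1+\eta^2F_2),$$
where, for $u\ge-1$,
$$\begin{aligned}F_0&=\tfrac23u^2(1+u)\ge0,\\ F_1&=\ell(36+7u+u^2)+\tfrac23u^3+u^2-15u-66\ge2u^2-2u+\tfrac67>0,\\ F_2&=\ell(6u+u^2)+4u+u^2\ge-5\ell-3.\end{aligned}$$
The bound on $F_1$ uses $\ell>13/7$ and $u^3\ge-u^2$. Since $v\le2$, we obtain $Q/k_*\ge\eta^2(\frac{25}2\ell-6)>0$.

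*Positivity of $P$.* Put $\tau=2k_*-\ell\eta$, so that $\tau\ge1.07-1.87\eta>0.32$. Then
$$P/k_*=U(\tau+\tfrac43v)-\eta(2-v)V,\qquad V=12-21\eta+(22+20\eta)v-4(1+\eta)v^2.$$
Since $(2-v)V\le2[12-21\eta+(22+20\eta)v]$,
$$P/k_*\ge\eta\big[\tfrac{45}2\tau-24+42\eta\big]+v\big[R(\tau+\tfrac43v)-14\eta-40\eta^2\big].$$
The first bracket is at least $0.075(1-\eta)>0$.

In the second bracket, $14\eta+40\eta^2\le12$. If $v\le1/2$, then $R\ge54$ and $R\tau>17$. If $v\ge1/2$, then $R\ge28$ and $\frac43vR>18$. Hence $P>0$, which completes the proof of (i). ∎

### C.4. Proof of Theorem 2(ii)

We use the planar cycles of [8]. Let $\omega=2\pi/n$ with $n\ge3$. For every integer $j$,
$$\operatorname{Re}[(1-z^j)G_\xi]=(1-\cos j\omega)\operatorname{Re}G_\xi+\sin j\omega\operatorname{Im}G_\xi,$$
and $|\sin j\omega|\le(s/v)(1-\cos j\omega)$. So the unit mass at $(\omega,\xi)$ satisfies (11) whenever $\operatorname{Re}G_\xi+(s/v)|\operatorname{Im}G_\xi|\le0$. By (4), this condition is
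$$(2-v)\big(\gamma\beta|1-\xi|+\gamma^2v\big)\le(\beta\xi-\alpha v)(\alpha v-\beta).\tag{15}$$

For $n=3$, $\xi=0$, and $\beta=2\alpha$, it reads $3k^2+4k\le3$. This holds strictly when $\alpha>\alpha^*$. It therefore persists for small $\xi>0$ and for $\beta$ slightly below $2\alpha$. Lemma 2 gives the cycle. ∎

### C.5. Proof of Theorem 2(iii)

Let $r>\rho$. Put $\tilde e_t=r^{-t}e_t$, $n=(\alpha-1)/r^2$, and $a_\xi=(\alpha-\beta\xi)/r$. The root criterion gives $-1<n\le0$ and $|a_\xi|<1+n$ at both endpoints, and hence on $[\xi_1,\xi_m]$. By (9),
$$\langle\tilde e_{t+1}-a_A\tilde e_t+n\tilde e_{t-1},\ \tilde e_{t+1}-a_1\tilde e_t+n\tilde e_{t-1}\rangle\le0\qquad(t\ge1).\tag{16}$$

Fix $T$ and keep $\tilde e_0,\dots,\tilde e_{T+1}$. Extend this segment by zero for $t<0$, and by $\tilde e_{t+1}=a_1\tilde e_t-n\tilde e_{t-1}$ for $t>T$. The extension is square-summable and satisfies (16). So the sum over $\mathbb Z$ of the left side of (16) is at most $C\|w_0\|^2$, the contribution of $t=-1,0$.

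The Fourier symbol of this quadratic form is
$$\big((1+n)c-a_\xi\big)\big((1+n)c-a_1\big)+(1-n)^2(1-c^2).$$
It is concave in $c$ because $n\le0$, and it is positive at $c=\pm1$. It is therefore bounded below by a positive constant, uniformly in $\xi$. Parseval's identity gives $\sum_{t=0}^{T+1}\|\tilde e_t\|^2\le C'\|w_0\|^2$ for all $T$, which proves (6).

Conversely, take $\Phi=0$, $y=0$, and $K=\sqrt\xi$ at the endpoint attaining $\rho$. The roots of (7) are real because $\alpha\le1$, so some solution has $|x_t|=\rho^t$. ∎

## APPENDIX D: PROOF OF THEOREM 3

### D.1. Proof of Theorem 3(i)

Here $k\le1$. Either hypothesis gives $\eta\xi_m\le k/3$, which implies (3). Put $\varepsilon=\eta(\xi_m-1)$ and
$$H=(\eta\xi_m-v)(\eta-v).$$
For $M_\pm=1+(1-z^{\pm1})/k$ we have $U=1+v/k$, and (13) gives
$$\begin{aligned}\Lambda_0/\alpha^2&=v\big\{U[v-\eta+k^2(2-v)]\pm\eta(2-v)\big\},\\ \Lambda_{\xi_m}/\alpha^2&=U(H+k^2s^2)\mp\varepsilon s^2.\end{aligned}\tag{17}$$
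At $v=0$ and $v=2$ we have $H>0$, so $\Lambda_{\xi_m}>0$ there. Also, $H<0$ only for $\eta<v<\eta\xi_m$.

*The interval $[1,\xi_m]$.* Use $M_-$. Where $H<0$, we have $U\le4/3$, $H\ge-\varepsilon v$, and $s^2\ge5v/3$. Hence $UH+\varepsilon s^2\ge0$ everywhere, and $\Lambda_{\xi_m}>0$. Since $\Lambda_1=U|N_1|^2>0$, the multiplier is admissible.

*The interval $[0,\xi_m]$ with $\xi_m\ge2$.* Use $M_-$ again. Now $\beta\le\gamma^2/3$ gives $\eta<2k^2/3$. The expression in braces in (17) is at least $2k^2-3\eta>0$. We have just shown that $\Lambda_{\xi_m}>0$.

*The interval $[0,\xi_m]$ with $\xi_m<2$.* Use $M_+$. The expression in braces is at least
$$v+k^2(2-v)+\eta(1-v-v/k)\ge v/3+k^2(2-v)>0.$$
The hypothesis gives $\varepsilon<2k^2/3$. Where $H<0$, we have $\varepsilon\le\eta\le v\le s^2$, so $H\ge-\varepsilon^2/4\ge-\varepsilon s^2/4$. Thus $\Lambda_{\xi_m}/\alpha^2\ge(k^2-\frac54\varepsilon)s^2$ everywhere, and this is positive for $0<v<2$. ∎

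### D.2. Proof of Theorem 3(ii)

By B.4, we may assume (3). By Lemmas 2 and 3, it suffices to satisfy (11) with at most two atoms. The hypothesis $\beta\ge112B$ leaves two cases.

*Case 1: $\beta\xi_m\ge112\gamma$.* Take $\xi=1/8$ if $\xi_m\le4$, and $\xi=\xi_m$ otherwise. With $X=\beta\max\{1,\xi\}$,
$$28\gamma\le X<2\alpha,\qquad\beta\min\{1,\xi\}\le X/4.$$
The numbers $v_n=1-\cos(2\pi/n)$ decrease from $v_3=3/2$ to $0$, and $v_n/v_{n+1}\le3/2$. This ratio is checked directly for $n=3,4$, and it is at most $(1+1/n)^2$ for $n\ge5$.

Hence some $n$ satisfies $X/2\le\alpha v_n\le3X/4$. For this $n$, the right side of (15) is at least $X^2/8$, and the left side is at most $\frac72\gamma X$. Thus (15) holds.

*Case 2: $\beta\min\{1,\xi_m-1\}\ge112\gamma^2$.* Choose $\omega\in(0,\pi/2)$ with $\alpha(1-\cos2\omega)=\beta$. Then $s^2=\beta/(2\alpha)$ and $\beta/4\le\alpha v\le\beta/2$. Put $G=G_{1/8}(\omega)$, $G'=G_{\xi_m}(2\omega)$, and $s'=\sin2\omega\le2s$. By (4),
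$$\operatorname{Re}G\le-\tfrac3{32}\beta^2+\gamma^2s^2,\qquad\operatorname{Im}G=\tfrac78\gamma\beta s,\qquad G'=\gamma^2s'^2-i\gamma\beta(\xi_m-1)s'.$$

Place mass $1$ at $(\omega,1/8)$ and mass $p=7s/[16(\xi_m-1)s']$ at $(2\omega,\xi_m)$. This choice gives $\operatorname{Im}G+2p\operatorname{Im}G'=0$. The cancellation is possible because the two eigenvalues lie on opposite sides of 1. For every real $\theta$,
$$\operatorname{Re}\big[(1-e^{i\theta})G+p(1-e^{2i\theta})G'\big]=(1-\cos\theta)\big[\operatorname{Re}G+2p(1+\cos\theta)\operatorname{Re}G'+\sin\theta\operatorname{Im}G\big].$$
All of (11) therefore follows if $\operatorname{Re}G+4p\operatorname{Re}G'+\operatorname{Im}G\le0$.

With $Z=\alpha\beta/\gamma^2$, this last quantity is at most
$$\gamma^2s^2\Big[-\tfrac3{16}Z+1+\frac4{\xi_m-1}+\sqrt{2Z}\Big].$$
Since $Z\ge112/\min\{1,\xi_m-1\}$, we have $1+4/(\xi_m-1)\le5Z/112$ and $\sqrt{2Z}\le Z/7$. As $5/112+1/7=3/16$, the bracket is nonpositive. ∎

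### D.3. Proof of Theorem 3(iii)

Again assume (3). Define $\omega_0,\bar\omega\in(0,\pi)$ by
$$\sin^2(\omega_0/2)=\beta/(2\alpha),\qquad\sin^2(\bar\omega/2)=1/\xi_m,$$
so that $\omega_0<\bar\omega$. For an integer $j\ge1$, put
$$\omega_-=\frac{j\,\omega_0}{j+1/2},\qquad\omega_+=\frac{(j+1)\,\omega_0}{j+1/2},\qquad\tau_\pm=\frac{\sin^2(\omega_\pm/2)}{\sin^2(\omega_0/2)}.$$
As functions of $\omega_0$, the ratios $\tau_\pm$ extend continuously to $[0,\bar\omega]$ and tend uniformly to 1 as $j\to\infty$. Fix $j$ so large that, on this whole interval,
$$\omega_+<\pi,\qquad\xi_1<\tau_-<1<\tau_+<\xi_m.$$

All constants below are positive and depend only on $\xi_1,\xi_m$. Put $G_-=G_{\xi_1}(\omega_-)$ and $G_+=G_{\xi_m}(\omega_+)$. We have $\alpha(1-\cos\omega_\pm)=\beta\tau_\pm$, and $\sin^2\omega_\pm$ is comparable to $\beta$. By (4) and compactness,
$$\operatorname{Re}G_\pm\le-c_1\beta^2+c_2\gamma^2\beta,\qquad c_3\gamma\beta^{3/2}\le\mp\operatorname{Im}G_\pm\le c_4\gamma\beta^{3/2}.$$

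Place masses $1$ and $p$ at $(\omega_-,\xi_1)$ and $(\omega_+,\xi_m)$, with $p$ defined by
$$j\operatorname{Im}G_-+(j+1)p\operatorname{Im}G_+=0.$$
Then $p$ lies between two positive constants.

The function $W(\theta)=2-\cos j\theta-\cos(j+1)\theta$ vanishes only on $2\pi\mathbb Z$, and there to second order. The function
$$\frac{\sin j\theta}{j}-\frac{\sin(j+1)\theta}{j+1}$$
vanishes there to third order, so its modulus is at most a constant times $W(\theta)$. Consequently, once $\beta\ge2c_2\gamma^2/c_1$, we have $\operatorname{Re}G_\pm<0$ and
$$\operatorname{Re}\big[(1-e^{ij\theta})G_-+p(1-e^{i(j+1)\theta})G_+\big]\le W(\theta)\big(-c_5\beta^2+c_6\gamma\beta^{3/2}\big).$$
The right side is nonpositive when $\beta/\gamma^2$ is large enough. Taking $\theta=n\omega_0/(j+1/2)$ gives (11), and Lemmas 2 and 3 complete the proof. ∎
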